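# Making action theories modular: how many rounds?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An action theory is modular when its static laws entail every classical formula that the whole theory entails. Herzig and Varzinczak reach modularity by finding implicit static laws, adding them, and starting again. We show that the worst-case number of such rounds is governed by one integer $\lambda$, computed from the dependence relation and the number of effect laws allowed for each action. For a fixed number of actions and every dependence relation on $n$ fluents, the worst case is $2^\lambda$ up to a polynomial factor, provided each action is allowed a suitable multiple of $\log n$ effect laws or more.

A constant number of laws does not make the process short. For a fixed number $k\ge2$ of actions, symmetric dependences, and a constant allowance of at least $k-1$ effect laws per action, the worst case is $\Theta(2^{(1-2^{1-k})n})$. Without symmetry, two actions and seven action laws can force $\Omega(2^n/n^6)$ rounds. These lower bounds use consistent theories of polynomial size. Finally, for fixed actions and a constant allowance of at least three effect laws each, every class of dependence relations closed under renaming and deleting fluents either needs only polynomially many rounds or has an EXPTIME-complete entailment problem.

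## 1 Introduction

A description of a dynamic domain says which states are possible and how actions lead from one state to another. The second part can restrict the first without the designer noticing. If an action is declared executable in a state where it has no admissible outcome, then that state is impossible, whether or not a static law says so.

Herzig and Varzinczak [9] call such consequences *implicit static laws* and postulate that a good theory has none. Their main algorithm detects these laws so that they can be added to the theory. Adding them may deprive further states of their outcomes, so the process has to be repeated.

They identify two costs within each repetition: enumerating sets of action laws, and computing prime implicates. They expect the first to be tolerable, since an action usually has few laws. Our subject is a third cost, the number of repetitions. No improvement in the computation of prime implicates can reduce it.

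With $n$ fluents there are at most $2^n$ rounds. We show that the true worst case can be read off the dependence relation, which is the device used in [9] to solve the frame problem. We define an integer $\lambda$ from that relation and the number of effect laws allowed for each action. If each of the $k$ actions is allowed at least a suitable multiple of $\log(kn)$ effect laws, then $\lambda$ is the exponent of the worst case, up to an explicit error. For fixed $k$ this error amounts to a polynomial factor.

We then test the hope that few action laws make modularity cheap. When each action may change its fluents in both directions, a constant number of laws does save something: the worst cases for two, three and four actions are of order $2^{n/2}$, $2^{3n/4}$ and $2^{7n/8}$. With one-way dependences, two actions already come within a polynomial factor of $2^n$.

Section 2 fixes the framework and Section 3 states the main theorem. Its upper and lower bounds are the topics of Sections 4 and 5. We then turn to theories with few laws (Section 6) and to lower bounds for arbitrary algorithms (Section 7). Earlier work is discussed in Section 8. The two longer proofs are in the appendices.

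## 2 Preliminaries

### 2.1 Action theories and dependence

We use the framework of [9], with $k\ge1$ actions and $n\ge2$ fluents. A *state* is a valuation of the fluents, also viewed as a set of fluents or as a vector over $\mathbb F_2$. Logarithms are to base 2.

**Definition 2.1** An *action theory* $\mathcal T$ is a finite set of laws of four kinds, where $\varphi$ and $\psi$ are consistent classical formulas:

- *static laws* $\varphi$, whose set is denoted by $\mathcal S$;
- *effect laws* $\varphi\to[a]\psi$;
- *executability laws* $\varphi\to\langle a\rangle\top$;
- *inexecutability laws* $\varphi\to[a]\bot$.

The last three kinds are the *action laws*. A state *triggers* an action law if it satisfies its antecedent.

A theory comes with a *dependence relation* $\leadsto$ between actions and literals [4]. We read $a\leadsto l$ as "$a$ may make $l$ true". Write $w\sqsubseteq_a v$ if $a\leadsto l$ for every literal $l$ that is false in $w$ and true in $v$. This relation is reflexive and transitive.

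A *model* of $\mathcal T$ is a Kripke model in which all laws hold at all worlds and every $a$-transition respects $\sqsubseteq_a$. We write $\mathcal T\models_\leadsto\varphi$ if $\varphi$ holds throughout every model.

**Definition 2.2** $\mathcal T$ is *modular* if $\mathcal T\models_\leadsto\varphi$ implies $\mathcal S\models\varphi$ for every classical $\varphi$.

This is Postulate PS\* of [9], the only one of their postulates that we study.

### 2.2 Rounds

An action is *due* at $w$ if $w$ triggers one of its executability laws. A state $v$ is an *$a$-successor* of $w$ if three conditions hold: $w\sqsubseteq_a v$; the state $w$ triggers no inexecutability law for $a$; and $v$ satisfies the consequent of each effect law for $a$ that $w$ triggers.

**Definition 2.3** Let $W_0$ be the set of states satisfying $\mathcal S$, and let
$$W_{t+1}=\{w\in W_t:\ \text{for every } a \text{ due at } w,\ w \text{ has an } a\text{-successor in } W_t\}.$$
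The *depth* of $\mathcal T$ is the least $t$ with $W_{t+1}=W_t$. The final set is denoted by $W_\infty$.

**Lemma 2.1** For classical $\varphi$, we have $\mathcal T\models_\leadsto\varphi$ if and only if $\varphi$ holds in all states of $W_\infty$.

**Proof:** By induction on $t$, the valuations occurring in a model all belong to $W_t$. Conversely, if $W_\infty$ is nonempty, then together with the successor relations it is a model. ∎

So the modular theories are those of depth 0.

The passage from $W_t$ to $W_{t+1}$ is one pass of Algorithm 4.1 of [9], run for each action on the current static laws $\mathcal S$. That algorithm takes a law $\varphi\to\langle a\rangle\top$ and a nonempty set $C$ of effect and inexecutability laws for $a$, with conjoined antecedents $\varphi_C$ and conjoined consequents $\psi_C$. It looks for prime implicates $\chi$ of $\mathcal S\wedge\psi_C$ that are not prime implicates of $\mathcal S$ and contain no literal that $a$ may make true. For each of them it adds $\neg(\varphi\wedge\varphi_C\wedge\neg\chi)$.

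If a state $w$ of $\mathcal S$ violates this formula, then $a$ is due at $w$, and a successor in $\mathcal S$ would have to make $\chi$ true, which is impossible. Conversely, suppose $a$ is due at $w$ and $w$ has no $a$-successor in $\mathcal S$. Let $C$ consist of the effect and inexecutability laws for $a$ that $w$ triggers. It is nonempty, since otherwise $w$ would be its own successor. Then $\mathcal S\wedge\psi_C$ entails the disjunction of the literals that are false in $w$ and that $a$ cannot make true. Any prime implicate contained in this disjunction serves as $\chi$.

**Example 2.1** Take $p\to[a]q$, $\ q\to[a]\bot$ and $\langle a\rangle\top$, with the single dependence $a\leadsto q$. The first round finds $\neg q$ and the second finds $\neg p$. The depth is 2.

**Remark 2.1** The pseudo-code in the arXiv version of [9] always computes prime implicates from the *initial* static laws. It therefore stops at $W_1$ and misses $\neg p$ in Example 2.1. We follow the accompanying text, in which new laws are fed back into $\mathcal S$. Theorem 4.4 of that version needs this reading.

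The order in which actions are treated cannot bring the number of steps below the depth. Suppose each step of a procedure discards only states where some due action has no remaining successor. By induction, all of $W_t$ is still present after $t$ steps.

## 3 Measuring a dependence relation

How deep can a theory be, if all we know is its dependence relation and how many effect laws it has?

**Definition 3.1** A *budget* $m$ assigns an integer $m_a\ge0$ to each action. For a given dependence relation, $\rho(m)$ is the greatest depth of a theory with at most $m_a$ effect laws for each $a$. The other kinds of laws are unrestricted.

For an integer $x$, the budget $m+x$ adds $x$ to every $m_a$. Let
$$D_a=\{p: a\leadsto p\text{ and }a\leadsto\neg p\},\qquad e_a=|D_a|-m_a .$$
The frame axioms of $a$ carry no information about $D_a$ from one state to the next, while each effect law can carry one bit. Informally, then, $e_a$ counts the bits that $a$ must forget.

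Number the actions $a_1,\dots,a_k$ so that $e_1\le\dots\le e_k$, where a subscript $j$ stands for $a_j$. Let $R_j$ be the set of fluents that one of $a_1,\dots,a_j$ may make true and one of them may make false. Put $r_j=|R_j|$. Thus $R_0=\emptyset$ and $D_j\subseteq R_j$.

**Definition 3.2** The *exponent* of the dependence relation for the budget $m$ is
$$\lambda(m)=\sum_{j=1}^k\min\{r_j-r_{j-1},\ r_j-e_j\}=r_k-\sum_{j=1}^k\max\{0,\ e_j-r_{j-1}\}.$$

Ties in the ordering do not matter. If $e_j=e_{j-1}$, then $e_j\le r_{j-1}$, so only the first action of a tied group contributes to the last sum.

**Example 3.1** Consider two actions and budget 0.

1. If each may change its own half of the fluents, in both directions, then $\lambda=n/2$.
2. If one may make any fluent true and the other may make any fluent false, with no other dependences, then $\lambda=n$.
3. If both may change every fluent in both directions, then $\lambda=0$.

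Adding dependences can therefore lower the exponent as well as raise it.

Throughout the paper, $\sigma=5\lceil\log(kn)\rceil+10$. Here is our main result.

**Theorem 3.1** Take any dependence relation and any budget $m$ whose least value $\mu$ is at least $\sigma$. Then
$$\bigl|\log\rho(m)-\lambda(m)\bigr|\ \le\ \sigma\cdot\min\Bigl\{k,\ \frac{\lambda(m)}{\mu}\Bigr\}+\log(16n).$$
The lower bound on $\rho(m)$ is witnessed by a consistent theory of size polynomial in $n$.

For fixed $k$, this determines $\rho(m)$ up to a polynomial factor. For any number of actions, it gives $\log\rho(m)=(1\pm o(1))\lambda(m)\pm O(\log n)$ when $\mu/\log(kn)$ tends to infinity.

Some lower limit on the budget is necessary. A theory without effect laws has depth at most 1, even in case 2 of Example 3.1.

We shall prove the two bounds for slightly shifted budgets, so we need to know what a shift costs.

**Lemma 3.1** If $m$ and $m+x$ are budgets, then $|\lambda(m+x)-\lambda(m)|\le k|x|$. If $m$ has least value $\mu>0$, the difference is also at most $|x|\lambda(m)/\mu$.

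**Proof:** The same ordering of the actions serves for all shifts. The $j$th term of $\lambda(m+x)$ is
$$f(x)=\min\{r_j-r_{j-1},\ r_j-|D_j|+m_j+x\}.$$
This function is nondecreasing with slope at most 1, which gives the first claim. It is also concave, and $f(-\mu)\ge0$. Hence $|f(x)-f(0)|\le|x|f(0)/\mu$ for $x\ge-\mu$. Summing over $j$ gives the second claim. ∎

## 4 No deeper theories

A theory of great depth contains a long path of states, each eliminated because the next one was. An action that forgets much can occur only rarely on such a path. We cut the path at these occurrences and argue by induction on the pieces.

Call $\leadsto$ *symmetric* if $a\leadsto p$ is equivalent to $a\leadsto\neg p$ for all $a$ and $p$.

**Theorem 4.1** Let $\nu=1$ if $\leadsto$ is symmetric, and $\nu=n+1$ otherwise. For every budget $m$ and every integer $\tau$ with $2^\tau>k\nu$,
$$\rho(m)\le\nu\,2^{\lambda(m+\tau)}.$$

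**Proof:** Let a theory within the budget have depth $N\ge1$. We choose distinct states $u_1,\dots,u_N$ with $u_t\in W_{N-t}\setminus W_{N-t+1}$, starting from any such $u_1$. Given $u_t$ with $t<N$, there is an action $\alpha_t$ due at $u_t$ for which $u_t$ has no successor in $W_{N-t}$. Since $u_t\in W_{N-t}$, it has an $\alpha_t$-successor in $W_{N-t-1}$. Take that as $u_{t+1}$.

**Claim:** If $s<t<N$ and $\alpha_s=\alpha_t=a$, then $u_s$ and $u_t$ differ outside $D_a$ or trigger different sets of effect laws for $a$.

Suppose not. Then $u_t\sqsubseteq_a u_s\sqsubseteq_a u_{s+1}$. The state $u_t$ triggers no inexecutability law for $a$, because it has a successor. So $u_{s+1}$ is an $a$-successor of $u_t$. But $u_{s+1}\in W_{N-s-1}\subseteq W_{N-t}$, contrary to the choice of $\alpha_t$. This proves the claim.

A *$j$-segment* is a consecutive part of the path that uses only $a_1,\dots,a_j$. Along it, each fluent outside $R_j$ changes at most once, and in the symmetric case not at all. Its states therefore have at most $\nu$ different restrictions to the fluents outside $R_j$. It follows that a $j$-segment has at most $\nu2^{r_j}$ states. By the claim, it uses each $a_i$ with $i\le j$ at most
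$$\nu\,2^{r_j-|D_i|}\,2^{m_i}=\nu\,2^{r_j-e_i}\tag{1}$$
times.

Put $e_i'=e_i-\tau$ and $\lambda_j=r_j-\sum_{i\le j}\max\{0,e_i'-r_{i-1}\}$. We show by induction on $j\ge0$ that a $j$-segment has at most $\nu2^{\lambda_j}$ states.

If no $i\le j$ has $e_i'>r_{i-1}$, then $\lambda_j=r_j$ and we are done. Otherwise take the largest such $i$. Then
$$\lambda_j=r_j-e_i'+\lambda_{i-1}.$$
By (1) and the ordering of the actions, $a_i,\dots,a_j$ together occur at most $k\nu2^{r_j-e_i}<2^{r_j-e_i'}$ times. The last number is an integer, since $e_i'\le r_j$. Removing these occurrences thus leaves at most $2^{r_j-e_i'}$ pieces. Each piece is an $(i-1)$-segment, with at most $\nu2^{\lambda_{i-1}}$ states. This completes the induction.

The whole path is a $k$-segment, and $\lambda_k=\lambda(m+\tau)$. ∎

## 5 Building deep theories

For a lower bound we want a long path whose states are eliminated one at a time, starting from the end. The difficulty is that an action may also be able to jump back to an earlier state. That would create a cycle and stop the elimination. The effect laws must forbid every such jump that the frame axioms allow.

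**Definition 5.1** A *trail* of length $N\ge1$ consists of distinct states $w_0,\dots,w_N$ and actions $\alpha_0,\dots,\alpha_{N-1}$ with $w_t\sqsubseteq_{\alpha_t}w_{t+1}$. Step $t$ has *source* $w_t$ and *target* $w_{t+1}$. Steps $s<t$ *clash* if they have the same action $a$ and $w_t\sqsubseteq_a w_{s+1}$.

**Lemma 5.1** Take a trail of length $N$, and label each $a$-step with a nonempty subset of $\{1,\dots,m_a\}$. Suppose that whenever $s<t$ clash, the label of $t$ is not contained in the label of $s$. Then there is a consistent theory of depth $N$ within budget $m$. It has at most one executability law per action and one inexecutability law in all.

**Proof:** Let $\mathcal S$ define $\{w_0,\dots,w_N\}$. Make $\alpha_t$ due at $w_t$ for $1\le t<N$, and make some action both due and inexecutable at $w_N$. Nothing else is due or declared inexecutable.

For each action $a$ and each $i$ occurring in the label of an $a$-step, include a law $\varphi\to[a]\psi$. Here $\varphi$ defines the sources, and $\psi$ the targets, of the $a$-steps whose label contains $i$.

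Then $w_{t+1}$ is an $\alpha_t$-successor of $w_t$. Any $\alpha_t$-successor of $w_t$ is the target of a unique step $s$, which has the same action and whose label contains that of $t$. By hypothesis $s\ge t$. Hence $W_i=\{w_0,\dots,w_{N-i}\}$ for $i\le N$, and $W_\infty=\{w_0\}$. ∎

In applications we colour the steps of each action so that clashing steps get different colours. Using singletons as labels, $q$ colours cost $q$ effect laws.

If the colours are strings of $H\ge1$ bits, Berger's code [2] is cheaper. Append to the string its number of zeros, written in binary, and take the positions of the ones as the label. These labels are nonempty. Inclusion between two of them forces the first string to have both no more ones and no more zeros than the second, so the strings are equal. The cost is $H+\lceil\log(H+1)\rceil$ laws.

**Theorem 5.1** For every dependence relation and every budget $m$, there is a consistent theory within budget $m+\sigma$ whose depth is at least $2^{\lambda(m)}/(16n)$ and whose size is polynomial in $n$.

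**Proof:** See Appendix A. ∎

The trail follows a counter with about $\lambda(m)$ bits. A bit that its action would forget is also added, modulo 2, to a fluent that this action cannot change freely and that earlier actions can update. The same fluents can hold the copies for many levels of the counter. This works because the low bits have known values whenever a high bit changes.

**Proof of Theorem 3.1:** Apply Theorem 5.1 to $m-\sigma$, and Theorem 4.1 with $\tau=\sigma$. We get
$$\lambda(m-\sigma)-\log(16n)\ \le\ \log\rho(m)\ \le\ \lambda(m+\sigma)+\log(n+1).$$
Lemma 3.1 gives the result. ∎

## 6 Keeping the action laws few

We now bound the number of effect laws per action by a constant $m$. For a single action this helps: by (1), the depth is at most $(n+1)2^m+1$. Does anything similar hold for several actions?

### 6.1 Symmetric dependences

**Theorem 6.1** Fix $k\ge2$ and $m\ge k-1$. Over all symmetric dependence relations with $k$ actions and $n$ fluents, the greatest depth of a theory with at most $m$ effect laws per action is
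$$\Theta\bigl(2^{(1-2^{1-k})n}\bigr).$$
The lower bound is witnessed by consistent theories of polynomial size with at most $k^2+1$ action laws.

**Proof:** *Upper bound.* By Theorem 4.1 and Lemma 3.1, the depth is $O(2^{\lambda(0)})$. For budget 0, put
$$\delta_j=\sum_{i\le j}\max\{0,|D_i|-r_{i-1}\}.$$
By symmetry $R_j=D_1\cup\dots\cup D_j$. Hence $r_1=\delta_1$, and
$$r_j\le r_{j-1}+|D_j|\le2r_{j-1}+\delta_j-\delta_{j-1}.$$
Induction gives $r_j\le2^{j-1}\delta_j$. Therefore $\lambda(0)=r_k-\delta_k\le(1-2^{1-k})n$.

*Lower bound.* Reserve $\lceil2\log k\rceil$ control fluents. From the rest form disjoint registers $X_1,\dots,X_k$ of sizes $s,s,2s,\dots,2^{k-2}s$, with $s$ as large as possible. Unused fluents stay false. Action $a_i$ may change $X_i$ and the control fluents. For $j\ge2$, the register $X_j$ is as long as the concatenation $X_{<j}$ of the earlier registers.

Write a number $t<2^{(2^{k-1}-1)s}$ in binary blocks $c_k,\dots,c_2$, where $c_j$ has $|X_j|$ bits and $c_2$ is least significant. Define a vector of register contents by
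$$x(t)=\sum_{j=2}^k\bigl((c_j\text{ placed in }X_j)+(c_j\text{ placed in }X_{<j})\bigr)\pmod 2 .$$

Let $c_j$ be the highest block that changes from $t$ to $t+1$. Then $x(t)$ and $x(t+1)$ agree on the registers above $X_j$. We pass from one to the other in steps named $(j,j),(j,j-1),\dots,(j,1)$. Step $(j,i)$ uses $a_i$ to give $X_i$ its new value. The control fluents hold the name of the next step, and a special value in the last state.

At a step named $(j,i)$, the registers other than $X_i$ determine $t$:

- If $i<j$, then $X_k,\dots,X_j$ are as in $x(t+1)$. From the top down they reveal the blocks $c_k,\dots,c_j$ of $t+1$. Its lower blocks are zero.
- If $i=j$, then the other registers are as in $x(t)$. Those above $X_j$ reveal the blocks above $c_j$, and the blocks below $c_j$ consist of ones. Subtracting all these contributions from $X_{<j}$ leaves $c_j$.

So the states are distinct, and steps with the same name do not clash. Each action has at most $k-1$ names, which we use as colours. Lemma 5.1 gives a theory of depth at least $2^{(2^{k-1}-1)s}-1$, and $2^{k-1}s=n-O(1)$. It has at most $k(k-1)+k+1$ action laws.

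To recognize the sources or targets of the steps with a given name, recover $t$ as above and recompute the state. This takes a bounded number of vector additions, comparisons, increments and decrements, so formulas of polynomial size suffice. ∎

### 6.2 One-way dependences

In the running example of [9], teasing the turkey may start it walking and shooting may stop it. Neither action can do both. When many fluents are shared in this way, the saving in the exponent disappears.

**Theorem 6.2** Let the dependences be $a\leadsto p$ and $b\leadsto\neg p$ for every fluent $p$. There are consistent theories of polynomial size with depth $\Omega(2^n/n^6)$. They have two effect laws per action and seven action laws in all.

**Proof:** For a bit string $y$, let $y^*$ be $y$ followed by its complement. Viewed as sets, distinct strings $y^*$ of equal length are incomparable. Moreover, if $u^*\subseteq y^*\cup z^*$, then $u$ agrees with $y$ wherever $y$ and $z$ agree.

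Put $\beta=\lceil\log(n+1)\rceil$ and $h=n-6\beta$, with $n$ large enough that $h\ge1$. Let $\gamma$ be a $\beta$-bit Gray code, so that $\gamma(i)$ and $\gamma(i+1)$ differ in one bit. For $1\le i\le h$, let $y_i=\gamma(i)^*$. Encode a set $z\subseteq\{1,\dots,h\}$ by the state
$$C(z)=\Bigl(z,\ \ \gamma(|z|)^*,\ \ \bigl(\textstyle\sum_{i\in z}y_i\bigr)^*\Bigr),$$
where the sum is modulo 2.

**Claim:** If $z'=z\cup\{i\}$ with $i\notin z$, and $C(u)\subseteq C(z)\cup C(z')$, then $u=z$ or $u=z'$.

The first field gives $u\subseteq z'$, and the second gives $|u|\in\{|z|,|z'|\}$. So $u=z'$, or $u=z'\setminus\{j\}$ for some $j\in z'$. In the latter case the third field gives $y_j\subseteq y_i$, whence $j=i$. This proves the claim.

List all subsets $z_0,z_1,\dots$ in Gray code order. Put $C_t=C(z_t)$ and $U_t=C_t\cup C_{t+1}$. By the claim, $C_s\subseteq U_t$ exactly when $s\in\{t,t+1\}$, so the $U_t$ are distinct. No $U_t$ is a codeword, since its second field has more than $\beta$ ones. Thus
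$$C_0,\ U_0,\ C_1,\ U_1,\ \dots,\ C_{2^h-1}$$
is a trail in which $a$ and $b$ alternate.

For $s<t$, the $a$-steps leaving $C_s$ and $C_t$ clash only if $C_t\subseteq U_s$. The $b$-steps leaving $U_s$ and $U_t$ clash only if $C_{s+1}\subseteq U_t$. In both cases $t=s+1$. We can therefore colour by the parity of $t$, and Lemma 5.1 gives depth $2(2^h-1)=\Omega(2^n/n^6)$.

It remains to bound the size. Use the reflected Gray code for the $z_t$. Then the parity of $t$ is that of $|z_t|$, and $z_{t+1}$ is obtained by the simple rule recalled in Appendix A. Each bit of $C(z)$ is a symmetric function of some bits of $z$, and symmetric functions have formulas of polynomial size [16]. A disjunction over the changed element and its direction of change now defines each required set in polynomial size. ∎

## 7 Changing the algorithm

So far we have counted rounds. Could a different method succeed where the iteration is slow? For a fixed set of actions with few laws, we show that the dependence patterns responsible for long iterations also make entailment EXPTIME-complete.

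**Definition 7.1** Let $O(a,b)$ be the set of fluents that $a$ may make true but not false, and $b$ may make false but not true. The *conflict* of a dependence relation is
$$\kappa=\max_{a,b}\ \max\Bigl\{|O(a,b)|,\ \min\{|D_a\setminus D_b|,\ |D_b\setminus D_a|\}\Bigr\}.$$

**Theorem 7.1** Fix the set of actions and an integer $m\ge3$. Let $\mathcal K$ be a class of dependence relations closed under renaming and deleting fluents. Consider the theories with a dependence relation in $\mathcal K$ and at most $m$ effect laws per action.

1. If $\kappa$ is bounded on $\mathcal K$, their depth is polynomial in $n$, and deciding $\mathcal T\models_\leadsto\varphi$ for classical $\varphi$ is in PSPACE.
2. Otherwise, their depth reaches $2^{\Omega(n)}$ for infinitely many $n$, and the same problem is EXPTIME-complete.

**Proof:** See Appendix B. ∎

Herzig and Varzinczak show that modularity can be checked one action at a time [9, Theorem 6.1]. In the setting of Theorem 7.1, whether it can be *reached* in polynomially many rounds is a matter of pairs of actions.

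**Corollary 7.1** In case 2, no polynomial-time algorithm turns each of these theories into an equivalent modular theory. Unless $\mathrm{EXPTIME}\subseteq\mathrm{P/poly}$, they do not all have modular equivalents of polynomial size.

**Proof:** The theory built in Appendix B for a language in EXPTIME depends only on the input length. An input is accepted exactly when a state computed from it lies in $W_\infty$. By Lemma 2.1, the static laws of a modular equivalent define $W_\infty$, so evaluating them decides the language. This proves the second statement. The first follows because $\mathrm P\ne\mathrm{EXPTIME}$. ∎

## 8 Related work

Herzig and Varzinczak give procedures for making theories modular in [8] and [9], the latter using the dependence relations of Castilho, Gasquet and Herzig [4]. Varzinczak's algorithms for contracting action theories [15] rely on modularity, which is treated there as a property to be established once in advance. Our results measure the cost of that step in the framework of [9]. We know of no earlier bounds on the number of rounds in terms of the dependence relation.

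The sequence $W_t$ is an instance of Pratt's elimination method [13], and Lemma 2.1 is standard. Kracht's reduction of global to local modal consequence [12] uses a related bound, exponential in the number of subformulas. Such a bound does not distinguish frame axioms from effect laws. The exponent $\lambda$ depends on this distinction.

Fischer and Ladner [6] proved PDL hard for EXPTIME by simulating alternating machines. Hardness also holds for the basic modal logic with a universal modality [7], and for the formula games of Stockmeyer and Chandra [14], in which the players control separate sets of variables. Appendix B uses the same kind of simulation. What it adds is the exact boundary, in terms of dependences, when only a constant number of effect laws is available.

The closest question we know outside modal logic is Berkholz's [3]. He determines the number of nested propagation steps needed by local consistency algorithms, and finds the obvious upper bound to be tight. In our setting, Theorem 6.1 shows that the answer can lie strictly between polynomial and the obvious bound. In planning, Abdulaziz and Berger [1] bound plan lengths by longest paths in factored state spaces. Our paths have a further constraint: a small number of effect laws must exclude all backward jumps.

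The constructions use two classical tools, the reflected Gray code [11] and Berger's unordered code [2]. The trail of Theorem 6.2 is an analogue, for set inclusion, of the snake-in-the-box codes introduced by Kautz [10].

## 9 Conclusion

We have given a formula for the worst-case number of rounds needed to make an action theory modular. For a fixed number of actions and budgets of at least $\sigma$, it is correct up to a polynomial factor for every dependence relation. A designer can evaluate it before writing any static law.

Few effect laws keep the iteration short for one action, but not for two. With a fixed number of actions and of laws, there are two patterns to watch for: many fluents that two actions push in opposite directions, and two actions that each change freely many fluents that the other cannot.

Two questions remain open. For budgets below $\sigma$ the upper bound still holds, but we have matched it only for particular dependence relations. Also, our general construction uses antecedents and consequents of polynomial length, and we do not know the corresponding formula when they must be literals.

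## References

[1] M. Abdulaziz and D. Berger. Computing plan-length bounds using lengths of longest paths. *Proc. AAAI*, 2021. arXiv:2006.01011.

[2] J. M. Berger. A note on error detection codes for asymmetric channels. *Information and Control* 4, 1961.

[3] C. Berkholz. The propagation depth of local consistency. *Proc. CP*, 2014. arXiv:1406.4679.

[4] M. A. Castilho, O. Gasquet and A. Herzig. Formalizing action and change in modal logic I: the frame problem. *J. Logic and Computation* 9, 1999.

[5] A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. *J. ACM* 28, 1981.

[6] M. J. Fischer and R. E. Ladner. Propositional dynamic logic of regular programs. *J. Computer and System Sciences* 18, 1979.

[7] E. Hemaspaandra. The price of universality. *Notre Dame J. Formal Logic* 37, 1996.

[8] A. Herzig and I. Varzinczak. On the modularity of theories. *Advances in Modal Logic* 5, 2005.

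[9] A. Herzig and I. Varzinczak. Metatheory of actions: beyond consistency. arXiv:cs/0603034, 2006. Journal version in *Artificial Intelligence* 171, 2007. Numbered references are to the arXiv version.

[10] W. H. Kautz. Unit-distance error-checking codes. *IRE Trans. Electronic Computers* EC-7, 1958.

[11] D. E. Knuth. *The Art of Computer Programming*, vol. 4A, Section 7.2.1.1. Addison-Wesley, 2011.

[12] M. Kracht. Reducing modal consequence relations. *J. Logic and Computation* 11, 2001.

[13] V. R. Pratt. Models of program logics. *Proc. FOCS*, 1979.

[14] L. J. Stockmeyer and A. K. Chandra. Provably difficult combinatorial games. *SIAM J. Computing* 8, 1979.

[15] I. Varzinczak. On action theory change. *J. Artificial Intelligence Research* 37, 2010.

[16] I. Wegener. *The Complexity of Boolean Functions*. Wiley-Teubner, 1987.

## A Proof of Theorem 5.1

*For every dependence relation and every budget $m$, there is a consistent theory within budget $m+\sigma$ whose depth is at least $2^{\lambda(m)}/(16n)$ and whose size is polynomial in $n$.*

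Put $\lambda=\lambda(m)$, $\beta=\lceil\log n\rceil$ and $c=\beta+3$, so that $2^c<16n$. If $\lambda\le c$, the theory $\{p\to\langle a\rangle\top,\ p\to[a]\bot\}$ has depth 1 and suffices. Assume from now on that $h=\lambda-c\ge1$.

**The fluents of the counter.** The *level* of a fluent in $R_k$ is the least $j$ for which it belongs to $R_j$. For each $j$, select the following fluents of level $j$ as *pivots*:

1. all those outside $D_j$;
2. as many of those in $D_j$ as can be given distinct *partners* in $R_{j-1}\setminus D_j$;
3. as many of the remaining ones as possible, up to $m_j$. These are called *hidden*.

The number selected is $\min\{r_j-r_{j-1},\ |R_j\setminus D_j|+m_j\}$, which is the $j$th term of $\lambda$. So there are $\lambda$ pivots.

List them by nondecreasing level. Remove the first $c$ and call them *guards*, with names $q_0,q_1,f,z_1,\dots,z_\beta$. A remaining pivot whose partner is a guard loses that partner and becomes hidden. Level $j$ now has at most $m_j+c$ hidden pivots. Let the remaining pivots be $p_1,\dots,p_h$, in the same order.

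Let $v_i$ be the vector whose true fluents are $p_i$ and its partner, if it has one. For $g\in\mathbb F_2^h$ put $x(g)=\sum_i g_iv_i$. All guards are false in $x(g)$.

**Lemma A.1** If $i$ is the greatest index at which $g$ and $g'$ differ, then $x(g)$ and $x(g')$ differ at $p_i$. In particular, $x$ is injective.

**Proof:** A partner has a lower level than its pivot. So $p_i$ occurs in none of $v_1,\dots,v_{i-1}$. ∎

**The trail.** Let $g(0),\dots,g(2^h-1)$ be the reflected Gray code, starting at zero, and write $x_t=x(g(t))$. We recall its rule [11]. The weight of $g(t)$ has the parity of $t$, and $g(t+1)$ is obtained by flipping one bit $i(t)$. For even $t$ we have $i(t)=1$. For odd $t$, the index $i(t)$ is one more than the position of the lowest 1 in $g(t)$.

Thus $i(t)$ determines both the parity of $t$ and the bits of $g(t)$ below $i(t)$. Consequently:

> (G) If $s\ne t$ and $i(s)=i(t)=i$, then $g(s)$ and $g(t)$ agree below $i$ and differ somewhere above $i$.

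*Stage* $t$ leads from $x_t$ to $x_{t+1}$. With $i=i(t)$, it changes one fluent at a time, as follows.

1. Set $q_{t\bmod2}$. Then set those $z_l$ that correspond to ones in the binary expansion of $i-1$, in increasing order of $l$.
2. Set $f$, flip $p_i$, flip the partner of $p_i$ if there is one, and clear $f$.
3. Clear the same $z_l$ in the same order. Then clear $q_{t\bmod2}$.

Each step is assigned to the first action that may make the required literal true. All fluents changed in the stage have level at most that of $p_i$. Hence:

> (L) If $a_j$ is used in stage $t$, then $p_{i(t)}$ has level at least $j$.

**Lemma A.2** No state is visited twice.

**Proof:** In a state where $f$ is true, the guards $z_l$ determine $i(t)$. By (G) and Lemma A.1, two stages with the same index $i$ differ at some pivot $p_{i'}$ with $i'>i$. Neither stage changes that pivot. So the state determines the stage. Within a stage, the two or three states where $f$ is true are different.

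A state where $f$ is false agrees outside the guards with a unique $x_t$. If no guard is true, it is $x_t$ itself. Otherwise it occurs at the beginning of stage $t$ or at the end of stage $t-1$, and $q_0,q_1$ tell which. In the first case the set of true guards grows at each step, and in the second it shrinks. ∎

We have obtained a trail. Every stage has at least five steps, so its length is at least
$$5(2^h-1)\ge2^h>2^\lambda/(16n).$$

**The colours.** Let $\eta_a(w)$ be the number of literals $l$ true in $w$ such that $a\leadsto l$ and $a\not\leadsto\neg l$. If $u\sqsubseteq_a w$, then $\eta_a(w)-\eta_a(u)$ is the number of fluents outside $D_a$ at which $u$ and $w$ differ.

Consider an $a_j$-step in stage $t$, with source $w$. Its colour records:

- the index $i(t)$ and the position of the step within the stage;
- the new truth value of the changed fluent;
- the number $\eta_{a_j}(w)$;
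- the bits of $g(t)$ that belong to hidden pivots of level $j$.

**Lemma A.3** Steps of the same colour do not clash.

**Proof:** Suppose two $a_j$-steps of the same colour clash. Let the earlier one go from $w$ to $w'$ in stage $s$, and let the later one leave $u$ in stage $t$. They have the same position, so $s\ne t$. Put $i=i(s)=i(t)$.

The two stages flip the same sequence of fluents. Hence the two steps make the same literal true, and $u$ and $w$ agree on its fluent. From $u\sqsubseteq_{a_j}w'$ we therefore get $u\sqsubseteq_{a_j}w$. Since $\eta_{a_j}(u)=\eta_{a_j}(w)$, these states agree outside $D_j$.

Let $d=g(s)+g(t)$. Then $x(d)=x_s+x_t=w+u$, so all fluents true in $x(d)$ lie in $D_j$.

Let $i'$ be the greatest index with $d_{i'}=1$. By Lemma A.1, $p_{i'}\in D_j$, so its level is at most $j$. By (G), $d$ vanishes below $i$, and by (L), $p_i$ has level at least $j$. It follows that every nonzero bit of $d$ belongs to a pivot of level exactly $j$.

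The pivot $p_{i'}$ is not hidden, because the colours agree. Since it lies in $D_j$, it has a partner outside $D_j$. This partner is neither a pivot of level $j$ nor the partner of another such pivot. So it is true in $x(d)$, a contradiction. ∎

**The number of laws.** The index takes $\beta$ bits. A stage has at most $2\beta+6$ steps, so the position takes $\beta+2$ bits. The truth value takes one bit, and $\eta$ takes $\beta+1$. The colours of $a_j$ are thus strings of a common length
$$H\le3\beta+4+\min\{n,\ m_j+\beta+3\}.$$
In particular $H+1\le2^{\beta+3}$. With Berger's code, Lemma 5.1 uses at most
$$H+\beta+3\le m_j+5\beta+10\le m_j+\sigma$$
effect laws for $a_j$.

**The size.** Fix an index $i$ and a position in the stage. The sources of the corresponding steps are the states $y+x(g)$, where $y$ is a fixed vector and the Gray code rule selects bit $i$ of $g$. The same holds for their targets.

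Since $x$ is linear and injective, membership in $y+x(\mathbb F_2^h)$ is a conjunction of at most $n$ parity conditions. On this set, each bit of $g$ is a parity of fluents or its negation. The Gray code rule, the action of the step and each bit of its label are then obtained by composing symmetric functions to bounded depth. They therefore have formulas of polynomial size [16].

There are $O(n\log n)$ choices of index and position, so every set used in Lemma 5.1 has a definition of polynomial size. At most $2n$ actions are used, each with $O(n)$ laws. ∎

## B Proof of Theorem 7.1

**Bounded conflict.** Give every action the budget $m+\sigma$, so that the actions are ordered by $|D_a|$. For $i<j$ we have $|D_i\setminus D_j|\le|D_j\setminus D_i|$, and hence $|D_i\setminus D_j|\le\kappa$.

A fluent of $R_j\setminus D_j$ belongs to some $D_i\setminus D_j$ with $i<j$, or to some $O(a,b)$. So
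$$r_j-e_j\le(k+k^2)\kappa+m+\sigma=O(\log n).$$
Thus $\lambda(m+\sigma)=O(\log n)$, and the depth is polynomial by Theorem 4.1.

Membership in $W_t$ can be decided by a recursion of depth $t$ that uses polynomial space at each level. By Lemma 2.1, entailment is in PSPACE.

**Unbounded conflict.** Computing the sets $W_t$ explicitly shows that entailment is in EXPTIME. We prove the two lower bounds.

The *profile* of a fluent records which actions may make it true and which may make it false. There are at most $4^k$ profiles. By the pigeonhole principle and the closure of $\mathcal K$, there are actions $a,b$ for which one of the following holds.

- **Crossing case.** There are two fixed profiles such that, for every $s$, the class $\mathcal K$ contains the relation with a set $X$ of $s$ fluents of the first profile and a set $Y$ of $s$ fluents of the second. Moreover, $X\subseteq D_a\setminus D_b$ and $Y\subseteq D_b\setminus D_a$.
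- **Opposed case.** There is a fixed profile such that, for every $n$, the class $\mathcal K$ contains the relation with $n$ fluents of that profile. All these fluents lie in $O(a,b)$.

The other actions receive no laws. We use the notation $y^*$ from the proof of Theorem 6.2.

In the crossing case, $a$ can change $Y$ in at most one direction. Between states of the form $(x^*,y^*)$, it therefore changes $x$ freely and preserves $y$. Likewise, $b$ changes $y$ freely and preserves $x$. Writing $t$ in binary, the trail
$$\dots,\ (t^*,t^*),\ (t^*,(t+1)^*),\ ((t+1)^*,(t+1)^*),\ \dots$$
has no clashes. Lemma 5.1 gives depth $\Omega(2^{n/4})$ when $4$ divides $n$. In the opposed case, Theorem 6.2 gives exponential depth.

For hardness, take a language in EXPTIME. It is accepted by an alternating machine that uses polynomial space and halts on all branches [5]. By routine modifications we arrange the following:

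- Universal and existential steps alternate, starting with a universal one.
- Each universal configuration $x$ has two distinct successors $x_0$ and $x_1$.
- The control state counts steps modulo 4, so no two configurations succeed each other.
- The machine rejects at an existential configuration without successors. Instead of accepting, it enters an endless loop.

For a given input length, configurations are bit strings of a common polynomial length. The successor relations have formulas constructible in polynomial time.

Call a set $Z$ of configurations *safe* if its universal members have both successors in $Z$ and its existential members have some successor in $Z$. An input belongs to the language exactly when its initial configuration lies in a safe set.

Below, $x$ ranges over universal configurations and $y$ over existential ones. We use three disjoint kinds of states:

- $\mathit{left}(x)=(x^*,x_0^*)$;
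- $\mathit{right}(x)=(x^*,x_1^*)$;
- $\mathit{choice}(y,x)=(x^*,y^*)$, where $x$ is a successor of $y$.

The name of a kind also stands for a formula of polynomial size defining its states.

In the crossing case, the static law allows exactly these states. The effect laws are
$$\mathit{choice}\to[b]\mathit{left},\qquad \mathit{left}\to[b]\mathit{right},\qquad(\mathit{left}\vee\mathit{right})\to[a]\mathit{choice}.$$

In the opposed case, we add two fluents $o_0,o_1$, which are false unless mentioned. The static law also allows the states
$$\mathit{up}_i(x)=(x^*,1\dots1)\cup\{o_i\}\quad(i=0,1),\qquad \mathit{down}(y)=(0\dots0,y^*).$$
The effect laws are
$$\begin{array}{ll}
\mathit{choice}\to[a]\mathit{up}_0, & \mathit{up}_0\to[b]\mathit{left},\\
\mathit{left}\to[a]\mathit{up}_1, & \mathit{up}_1\to[b]\mathit{right},\\
(\mathit{left}\vee\mathit{right})\to[b]\mathit{down},\quad & \mathit{down}\to[a]\mathit{choice}.
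\end{array}$$
Because starred strings are incomparable, the transitions described in the first two lines preserve the first register. Those in the last line preserve the second.

In both cases, an action is due exactly where one of its effect laws is triggered. Each action has at most three effect laws. Passing through the intermediate states in the opposed case, the two theories impose the same requirements:

- $\mathit{choice}(y,x)$ needs $\mathit{left}(x)$;
- $\mathit{left}(x)$ needs $\mathit{right}(x)$ and some $\mathit{choice}(x_0,x')$;
- $\mathit{right}(x)$ needs some $\mathit{choice}(x_1,x')$.

If $Z$ is safe, the allowed states whose configurations all lie in $Z$ meet every requirement among themselves. They therefore belong to $W_\infty$. Conversely, the requirements show that
$$\{x:\mathit{left}(x)\in W_\infty\}\ \cup\ \{y:\mathit{choice}(y,x)\in W_\infty\text{ for some }x\}$$
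is safe.

So an input with initial configuration $x$ is in the language if and only if $\mathit{left}(x)\in W_\infty$. By Lemma 2.1, it is outside the language if and only if the theory entails the negation of the conjunction of literals describing that state. Since EXPTIME is closed under complement, entailment is EXPTIME-hard. ∎
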